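# Sharp Price-Sensitivity Thresholds for Robust Pricing under Generalized Extreme Value Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who maximizes worst-case profit when demand follows a generalized extreme value (GEV) model with uncertain utility parameters. Mai and Jaillet (2019) obtained a saddle point when price sensitivities are equal within each partition of the products and the uncertainty set is a product over partitions. We remove the second assumption and determine how far the first can be relaxed. Let $\gamma$ be a lower bound on the dissimilarity parameters in a partition. For every compact convex uncertainty set, there is a saddle point and a unique robust price vector, provided that sensitivities within the partition differ by a factor of at most $1/(1-\gamma)$ for cross-nested and network GEV models, or $(1+\sqrt\gamma)/(1-\sqrt\gamma)$ for nested logit models of any depth. The problem then reduces to bisection and convex optimization. Both constants are exact. Above either one, the minimax equality fails with two products, and the robust value has no polynomial-time approximation scheme unless P = NP.

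## 1. Introduction

A seller who prices substitutable products with a choice model must first estimate that model. Prices tuned to a point estimate can perform poorly when the estimate is wrong. Robust pricing responds by maximizing the smallest profit over a set of plausible parameters.

Mai and Jaillet (2019, Theorems 1 and 4) solve this problem for GEV models whose choice probability generating function (CPGF) is a sum over partitions of the products. They show that a saddle point exists and that robust markups are constant on each partition. Their result needs two assumptions:

- The price sensitivity parameters (PSP) are equal within each partition. Thus products with correlated utilities must share a PSP.
- The uncertainty set is a Cartesian product over partitions. This excludes a joint confidence ellipsoid, or an uncertain mix of customer types common to all partitions.

Without these assumptions, neither the seller's problem nor the adversary's problem is convex in general.

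**Our contributions:** Theorem 1 allows any compact convex uncertainty set and a different uncertain PSP for every product. It only bounds the ratio of PSP within a partition. A single partition is allowed, so the CPGF need not be separable. The main step is to show that, at optimal deterministic prices, a transformed profit function lies above its tangent plane in the choice parameters, even when it is not convex in them.

Theorem 2 shows that the bounds cannot be raised, for any $\gamma\in(0,1)$. Table 1 summarizes the results. For $\gamma=1/2$, the admissible PSP ratio grows from $1$ to $2$ for cross-nested logit and to $3+2\sqrt2\approx5.83$ for nested logit.

| Model in a partition | PSP ratio | Uncertainty set | Result |
|---|---|---|---|
| Any GEV | $1$ | Product over partitions | Saddle point (Mai and Jaillet) |
| Any GEV | $1$ | Compact convex | **Saddle point** |
| Network GEV | $\le 1/(1-\gamma)$ | Compact convex | **Saddle point** |
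| Nested logit, any depth | $\le(1+\sqrt\gamma)/(1-\sqrt\gamma)$ | Compact convex | **Saddle point** |
| Either of the last two classes | Any larger bound | Polytope | **Minimax gap; NP-hard to approximate** |

*Table 1. Robust pricing results. Those proved here are in bold.*

**Literature review:** For known parameters, Li and Huh (2011) and Zhang et al. (2018) prove concavity of profit in purchase probabilities under partition-wise equal PSP. Gallego and Wang (2014) allow product-specific PSP in the two-level nested logit model and prove unimodality when the ratio in each nest is at most $1/(1-\gamma)$. That constant is theirs. We show that it is the exact robust threshold for the larger network GEV class, and that it is not tight for nested logit. Other sufficient conditions for deterministic problems appear in Keller (2013), Huh and Li (2015), and Li and Webster (2017). Pham and Mai (2026a,b) give global methods for constrained pricing with known parameters.

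On the robust side, Rusmevichientong and Topaloglu (2012) study assortments, and Guan and Mišić (2023) ask when randomized prices help. Babaioff et al. (2020) prove hardness for a different max-min pricing problem, in which the adversary correlates valuations with given marginals. We know of no earlier saddle-point theorem for GEV pricing with unequal PSP inside a nest.

We use several standard tools: the parametric treatment of ratios (Dinkelbach 1967), the inversion of nested logit shares (Berry 1994), stable mixtures (Tawn 1990, Cardell 1997), and the Kantorovich inequality.

**Paper outline:** Section 2 describes the models. Section 3 proves the saddle-point theorem, and Section 4 proves sharpness. Section 5 concludes. The longer calculations are in Appendix A.

**Notation:** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $\circ$ for the entrywise product. Exponentials, logarithms and inequalities of vectors are entrywise. Throughout, $\beta_i=1/b_i$.

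## 2. Background: GEV Models and Deterministic Pricing

Product $i\in[m]$ has cost $c_i$, price $x_i$ and mean utility $u_i=a_i-b_ix_i$, with $b_i>0$. We use the following properties of a CPGF $G$ (McFadden 1978). It is positive, $C^2$ and homogeneous of degree one on $\mathbb R^m_{++}$, with $\partial_iG>0$ and $\partial_{ij}G\le0$ for $i\ne j$. Put
$$Y=e^u,\qquad f(u)=G(e^u),\qquad s(u)=\nabla f(u),\qquad H(u)=\nabla^2f(u).$$
Product $i$ is bought with probability $s_i/(1+f)$. With $\theta=(a,b)$, the expected profit is
$$\Phi(x,\theta)=\frac{(x-c)\cdot s(a-b\circ x)}{1+f(a-b\circ x)}.$$

Homogeneity gives $\mathbf 1\cdot s=f$ and $H\mathbf 1=s$. Since the off-diagonal entries of $H$ are nonpositive,
$$(Hw)_i=s_iw_i+\sum_{j\ne i}|H_{ij}|(w_i-w_j).\tag{1}$$
Thus $H\succeq\operatorname{diag}(s)\succ0$. Evaluating (1) at a largest and a smallest coordinate also gives
$$Hw=\beta\circ s\quad\Longrightarrow\quad \min_j\beta_j\le w_i\le\max_j\beta_j\ \text{ for all }i.\tag{2}$$

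A *network CPGF* (Daly and Bierlaire 2006) is defined on a rooted acyclic directed graph whose leaves are the products. Set $G_i=Y_i$ at a leaf and
$$G_v=\Big(\sum_{v'\text{ child of }v}\sigma_{vv'}G_{v'}^{1/\gamma_v}\Big)^{\gamma_v}$$
at an internal node, and let $G=G_{\rm root}$. The weights $\sigma_{vv'}$ are positive. The dissimilarity parameters $\gamma_v\in(0,1]$ do not increase along arcs. Cross-nested and paired combinatorial logit are special cases. Nested logit is the case of a tree.

For $\gamma\in(0,1)$, let $\mathcal T_\gamma$ be the class of tree CPGFs with all $\gamma_v\ge\gamma$. Let $\mathcal C_\gamma$ be the class of functions
$$G(Y)=\int\Big(\sum_i\xi_iY_i^{1/\gamma}\Big)^\gamma\,\pi(d\xi),\tag{3}$$
where $\pi$ is a finite measure on the unit simplex and $g_i:=\int\xi_i^\gamma\,d\pi>0$ for every $i$.

**Proposition 1.** *Every network CPGF with all $\gamma_v\ge\gamma$ belongs to $\mathcal C_\gamma$. For $G\in\mathcal C_\gamma$, the map $u\mapsto s(u)$ is a smooth diffeomorphism from $\mathbb R^m$ onto $\mathbb R^m_{++}$, and*
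$$s_i\le g_iY_i\le s_i^\gamma f^{1-\gamma}.\tag{4}$$

The proof is in Appendix A.1. To remove the denominator of $\Phi$, define
$$F(w,\alpha,b)=w\cdot s(\alpha-b\circ w),\qquad M(\alpha,b)=\sup_wF(w,\alpha,b).$$
For a target profit $r$, put $w=x-c-r\mathbf 1$ and $\alpha=a-b\circ(c+r\mathbf 1)$. Then
$$(1+f)\big(\Phi(x,\theta)-r\big)=F(w,\alpha,b)-r.\tag{5}$$
We write $F_r(x,\theta)$ and $M_r(\theta)$ for $F$ and $M$ under this substitution.

**Lemma 1.** *For any CPGF, $F(\cdot,\alpha,b)$ attains its supremum. At every maximizer $w$, the vector $\nu=\beta\circ s(\alpha-b\circ w)$ satisfies*
$$\nabla_\alpha F=Hw=\nu,\qquad M(\alpha,b)=\nu\cdot\mathbf 1>0.$$
*In particular, $w$ satisfies the bounds in (2).*

*Proof.* We have $\partial F/\partial w_i=s_i-b_i(Hw)_i$. Let $w$ maximize $F$ on $[-T,T]^m$, where $T>\max\beta$. If a largest coordinate $w_i$ exceeds $\beta_i$, then (1) shows that decreasing it increases $F$. Likewise, a smallest coordinate $w_i$ cannot be below $\beta_i$. Hence $w\in[\min\beta,\max\beta]^m$. Since $T$ is arbitrary, the maximum over this box is global. Stationarity gives $Hw=\nu$, and then $w\cdot s=w\cdot H\mathbf 1=\nu\cdot\mathbf 1$. ∎

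For $G\in\mathcal C_\gamma$, we may use $s$ as the decision variable. The function $F$ then becomes
$$\Pi(s)=\sum_i\beta_is_i\big(\alpha_i-u_i(s)\big).\tag{6}$$

## 3. Robust Pricing under Heterogeneous Price Sensitivity Parameters

Let $\mathcal A\subset\mathbb R^m\times\mathbb R^m_{++}$ be nonempty, compact and convex. The robust problem is
$$V=\sup_{x\in\mathbb R^m}\ \min_{\theta\in\mathcal A}\Phi(x,\theta).\tag{RO}$$
Write $G=\sum_{n=1}^NG^n$, where $G^n$ is a CPGF on $\mathcal V_n$ and the sets $\mathcal V_1,\dots,\mathcal V_N$ partition $[m]$. The case $N=1$ is allowed. Define
$$\kappa_n=\max_{(a,b)\in\mathcal A}\ \max_{i,j\in\mathcal V_n}\frac{b_i}{b_j},\qquad \kappa_C(\gamma)=\frac1{1-\gamma},\qquad \kappa_T(\gamma)=\frac{1+\sqrt\gamma}{1-\sqrt\gamma}.$$

**Assumption 1.** Each partition satisfies one of the following conditions, where $\gamma$ may depend on $n$.

- **(H)** $G^n$ is any CPGF and $\kappa_n=1$.
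- **(C)** $G^n\in\mathcal C_\gamma$ and $\kappa_n\le\kappa_C(\gamma)$.
- **(T)** $G^n\in\mathcal T_\gamma$ and $\kappa_n\le\kappa_T(\gamma)$.

There is no restriction on PSP ratios across partitions, or on how $\mathcal A$ couples the parameters.

**Theorem 1 (A saddle point exists up to the thresholds).** *Under Assumption 1, the following hold.*

*(i) For every $r$, the function $M_r$ is convex on $\mathcal A$. The equation*
$$r=\min_{\theta\in\mathcal A}M_r(\theta)\tag{7}$$
*has a unique solution $r^*$, and $r^*>0$.*

*(ii) Let $\theta^*=(a^*,b^*)$ minimize $M_{r^*}$ on $\mathcal A$. Then $\Phi(\cdot,\theta^*)$ has a unique maximizer $x^*$, and*
$$\Phi(x,\theta^*)\le r^*\le\Phi(x^*,\theta)\qquad\text{for all }x\in\mathbb R^m,\ \theta\in\mathcal A.$$
*The vector $x^*$ is the unique solution of (RO), and $\max_x\min_\theta\Phi=\min_\theta\max_x\Phi=r^*$.*

*(iii) For $i\in\mathcal V_n$,*
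$$\min_{j\in\mathcal V_n}1/b_j^*\ \le\ x_i^*-c_i-r^*\ \le\ \max_{j\in\mathcal V_n}1/b_j^*.$$

Suppose every partition satisfies (H), with common PSP $b^{(n)}$. Then the robust markup on $\mathcal V_n$ is $r^*+1/b^{(n)*}$, and (7) reads
$$r=\min_{(a,b)\in\mathcal A}\ \sum_{n=1}^N\frac{1}{b^{(n)}}\,G^n\Big(\big(e^{a_i-b^{(n)}(c_i+r)-1}\big)_{i\in\mathcal V_n}\Big).$$
This special case already extends the theorem of Mai and Jaillet to uncertainty sets that are not products. Part (ii) also shows that randomizing prices cannot improve the worst-case expected profit.

### 3.1. Concavity and a Tangent Inequality

The proof rests on two lemmas about a single partition, proved in Appendices A.2 and A.3. The first concerns the seller.

**Lemma 2.** *Under (C) or (T), the function $\Pi$ in (6) is strictly concave on the positive orthant.*

The second concerns the adversary.

**Lemma 3.** *Assume (H), (C) or (T). Given $u$, put $\nu=\beta\circ s(u)$ and $w=H(u)^{-1}\nu$. Then, for every vector $d$,*
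$$w\cdot s(u+d)\ \ge\ \nu\cdot(\mathbf 1+d).\tag{8}$$

Under (H), we have $w=\beta_1\mathbf 1$, and (8) is just convexity of $f$. The content of the lemma is in the other two cases.

### 3.2. Solving the Robust Problem

*Proof of Theorem 1.* The function $F_r(\cdot,\theta)$ is a sum over partitions. Each summand has a unique maximizer, by Lemma 1 under (H) and by Lemmas 1 and 2 otherwise. Call the resulting price vector $x_r(\theta)$. By (2), the corresponding $w$ stays in a fixed compact box. Uniqueness therefore makes $x_r(\theta)$ and $M_r(\theta)$ continuous in $(r,\theta)$.

Fix $\theta\in\mathcal A$ and let $\nu$ be as in Lemma 1. Put $D_r(\theta)=(\nu,-\nu\circ x_r(\theta))$, which is continuous in $\theta$. At the prices $x_r(\theta)$, replacing $\theta$ by $\theta'$ changes the utilities by
$$d=(a'-a)-(b'-b)\circ x_r(\theta).$$
Summing (8) over the partitions gives
$$M_r(\theta')\ \ge\ F_r(x_r(\theta),\theta')\ \ge\ M_r(\theta)+D_r(\theta)\cdot(\theta'-\theta).\tag{9}$$
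So $M_r$ has a supporting affine function at every point of $\mathcal A$, and is convex.

The function $\Gamma(r)=\min_{\mathcal A}M_r$ is continuous and positive. It is nonincreasing because $F_r(x,\theta)$ decreases in $r$. Hence (7) has exactly one solution, which is positive. This proves (i).

Now take $r=r^*$ and $x^*=x_r(\theta^*)$. For $\theta\in\mathcal A$ and $t\in(0,1]$, let $\theta_t=\theta^*+t(\theta-\theta^*)$. Minimality of $\theta^*$ and (9) at $\theta_t$ give
$$0\ge M_r(\theta^*)-M_r(\theta_t)\ge-t\,D_r(\theta_t)\cdot(\theta-\theta^*).$$
Dividing by $t$ and letting $t\downarrow0$ yields $D_r(\theta^*)\cdot(\theta-\theta^*)\ge0$. The second inequality in (9), now at $\theta^*$, gives $F_r(x^*,\theta)\ge r^*$.

We also have $F_r(x,\theta^*)\le r^*$, with equality only at $x=x^*$. By (5), both statements hold with $\Phi$ in place of $F_r$. In particular, every $x\ne x^*$ has worst-case profit below $r^*$. This proves (ii). Part (iii) is (2), applied to each partition. ∎

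Thus (RO) is solved by bisection on $r$. Each step minimizes the convex function $M_r$, whose values and subgradients come from concave maximization. For explicitly given models, this yields the following bound, proved in Appendix A.4. Here and below, a *rational polytope* is given by rational linear inequalities, possibly with auxiliary variables.

**Proposition 2.** *Suppose Assumption 1 holds, each $G^n$ is a network CPGF, all data are rational, and $\mathcal A$ is a rational polytope. Let $U\ge2$ bound the input length and all of $|a_i|,|c_i|,b_i,1/b_i,1/\gamma_v$ on $\mathcal A$. Then $V$ can be computed within $2^{-\ell}$ in time polynomial in $U$ and $\ell$.*

## 4. Robust Pricing beyond the Thresholds

We now show that both thresholds are exact, even when the PSP are known and each partition has only two products.

**Theorem 2 (The thresholds are sharp).** *Fix $\gamma\in(0,1)$ and a rational $\kappa$. Consider either of two cases:*

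- *$\kappa>\kappa_T(\gamma)$ and $G^0=(Y_1^{1/\gamma}+Y_2^{1/\gamma})^\gamma$, a nested logit model;*
- *$\kappa>\kappa_C(\gamma)$ and $G^0=\eta Y_1+(Y_1^{1/\gamma}+Y_2^{1/\gamma})^\gamma$, a cross-nested logit model with a suitable rational $\eta>0$.*

*Take zero costs, $G=J^{-1}\sum_{j=1}^JG^0(Y^j)$, and known PSP with ratio $\kappa$ in each pair.*

*(i) For $J=1$, there is a line segment $\mathcal A$ such that $\sup_x\min_\theta\Phi<\min_\theta\sup_x\Phi$.*

*(ii) There is $\epsilon_0>0$ such that approximating $V$ within a factor $1+\epsilon_0$ is NP-hard, when the input consists of $J$ and a rational polytope $\mathcal A$. This holds with all $|a_i|$ bounded by a constant.*

Since $\kappa_T(\gamma)\to1$ as $\gamma\to0$, condition (H) is also the best possible for arbitrary GEV models.

In this section, $F(w,\alpha)$ and $M(\alpha)$ refer to $G^0$ with a fixed $b\in\mathbb R^2_{++}$. For compact $K\subset(\mathbb R^2)^J$, put
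$$\underline v(K)=\sup_{w}\min_{\alpha\in K}\frac1J\sum_jF(w^j,\alpha^j),\qquad \overline v(K)=\min_{\alpha\in K}\frac1J\sum_jM(\alpha^j).$$
Both numbers are positive. We need a compactness lemma and a way to pass from these values to (RO).

**Lemma 4.** *We have $M(\alpha)>\beta_ig_ie^{\alpha_i-1}$ for $i=1,2$. If $\alpha^l\to\alpha$ and $\liminf_l F(w^l,\alpha^l)\ge M(\alpha)$, then $(w^l)$ is bounded and its cluster points maximize $F(\cdot,\alpha)$.*

*Proof.* Since $s_i<f$, (4) gives $f>g_iY_i$. Evaluating $F$ at $w=\beta_i\mathbf 1$ proves the first claim. Also, by (4),
$$w_is_i\le \max(w_i,0)\,g_ie^{\alpha_i-b_iw_i}\le\beta_ig_ie^{\alpha_i-1}.$$
The middle expression tends to zero as $|w_i|\to\infty$, uniformly for bounded $\alpha$. Along a subsequence with $|w_i^l|\to\infty$, the first claim for the other product would therefore give $\limsup F<M(\alpha)$. So the sequence is bounded, and continuity finishes the proof. ∎

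**Lemma 5.** *Fix a compact set $\mathcal D\subset\mathbb R^2$ and $r,\delta>0$. For compact $K\subset\mathcal D^J$, consider (RO) with intercepts $a^j=\alpha^j+rb$, $\alpha\in K$. There is $\delta'>0$, independent of $J$ and $K$, such that:*

- *if $\underline v(K)>r$, then $V\ge r$;*
- *if $\overline v(K)>r$, then $\min_\theta\sup_x\Phi\ge r$;*
- *if $\underline v(K)\le r-\delta$, then $V\le r-\delta'$.*

*Proof.* The first two statements follow from (5). For the third, fix $x$ and put $w=x-r\mathbf 1$. Choose $\alpha\in K$ with $\Delta:=r-J^{-1}\sum_jF(w^j,\alpha^j)\ge\delta$. The numerator $S=x\cdot s$ of $\Phi$ is at most $C:=\max_{\alpha'\in\mathcal D}M(\alpha'+rb)$. Since $r(1+f)=S+\Delta$,
$$\Phi=\frac{rS}{S+\Delta}\le\frac{rC}{C+\delta}<r.\qquad∎$$

By Lemma 5, part (i) of Theorem 2 follows from a segment with $\underline v<\overline v$. Part (ii) follows if it is NP-hard to distinguish $\underline v\le v_1$ from $\underline v\ge v_2$, for constants $0<v_1<v_2$ and a fixed $\mathcal D$. In each case, choose a rational $r$ strictly between the two values.

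We use the following theorem of Feige (1998, Proposition 2.1.2). Consider CNF formulas with $n$ variables and $5n/3$ clauses, where each clause has three distinct variables and each variable occurs in five clauses. For some $\rho\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\rho$ fraction of the clauses. Call the latter formulas *far*.

### 4.1. Nested Logit Models

Above $\kappa_T$, the seller can face two separate optima. The next lemma is proved in Appendix A.5.

**Lemma 6.** *In the first case of Theorem 2, take $b=(1,\kappa)$. There is $\alpha^0$ such that $F(\cdot,\alpha^0)$ has exactly two maximizers $w^0,w^1$. Their gradients $\nu^\sigma=\nabla_\alpha F(w^\sigma,\alpha^0)$, $\sigma\in\{0,1\}$, are linearly independent.*

*Proof of Theorem 2, first case.* Put $M^0=M(\alpha^0)$ and $\zeta=\rho/4$. Choose $h^0,h^1\in\mathbb R^2$ with
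$$\nu^\sigma\cdot h^{\sigma'}=\mathbb 1\{\sigma=\sigma'\}-\tfrac13.$$
Let $B$ be the closed ball about $0$ of radius $1+5(\|h^0\|+\|h^1\|)$. For a sufficiently small $\epsilon>0$, the following hold.

(a) For each $\sigma$ and all $y\in B$, $\;F(w^\sigma,\alpha^0+\epsilon y)\ge M^0+\epsilon(\nu^\sigma\cdot y-\zeta)$.

(b) For each $w\in\mathbb R^2$ there is $\sigma$ such that, for all $y\in B$, $\;F(w,\alpha^0+\epsilon y)\le M^0+\epsilon(\nu^\sigma\cdot y+\zeta)$.

Indeed, continuity of $\nabla_\alpha F$ gives (a). Together with $F(w,\alpha^0)\le M^0$, it gives (b) on small open neighborhoods of $w^0$ and $w^1$. Outside these neighborhoods, Lemma 4 bounds $F$ by a constant below $M^0$, uniformly for $\alpha$ near $\alpha^0$. This gives (b) there too.

For (i), take $K=\{\alpha^0+\epsilon\lambda(h^0-h^1):|\lambda|\le1\}$. The two numbers $\nu^\sigma\cdot(h^0-h^1)$ are $1$ and $-1$. Hence
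$$\underline v(K)\le M^0-\epsilon(1-\zeta)<M^0-\epsilon\zeta\le\overline v(K).$$

For (ii), use one pair of products per variable, so $J=n$. If variable $j$ occurs in clause $C$, let $\sigma_{Cj}$ be the value of that variable that satisfies $C$. For weights $\lambda_C\in[0,1]$, define
$$y^j(\lambda)=\sum_{C\ni j}\lambda_Ch^{\sigma_{Cj}},\qquad K=\big\{(\alpha^0+\epsilon y^j(\lambda))_{j\in[n]}:\lambda\in[0,1]^{5n/3}\big\}.$$
For an assignment $(\sigma_j)$ with $t_C$ true literals in clause $C$,
$$\sum_j\nu^{\sigma_j}\cdot y^j(\lambda)=\sum_C\lambda_C(t_C-1).$$
The minimum over $\lambda$ is minus the number of violated clauses.

Replace the fixed vectors $\alpha^0,\epsilon h^0,\epsilon h^1$ in the definition of $K$ by nearby rational vectors. Each $y^j$ has five terms, so one choice works for all formulas: the perturbed $y^j$ stays in $B$, and $\nu^\sigma\cdot y^j$ changes by at most $\zeta$. Now $K$ is a rational polytope of polynomial description length.

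If the formula is satisfiable, (a) gives $\underline v(K)\ge M^0-\epsilon\rho/2$. If it is far, (b) gives
$$\underline v(K)\le M^0-\epsilon(5\rho/3-\rho/2)=M^0-7\epsilon\rho/6.$$
This is the required gap. ∎

### 4.2. Cross-nested Logit Models

Above $\kappa_C$, the tangent inequality can fail: a large increase in one product's utility can lower $F$ at the optimal prices. The next lemma is proved in Appendix A.6.

**Lemma 7.** *In the second case of Theorem 2, take $b=(1,1/\kappa)$. There are a rational $\eta>0$ and rational vectors $\alpha^0\le\alpha^1$ with the following property. Write $\alpha^t=(1-t)\alpha^0+t\alpha^1$. Every maximizer $w$ of $F(\cdot,\alpha^0)$ satisfies $F(w,\alpha^1)<M(\alpha^0)$ and, for some $c_0>0$,*
$$F(w,\alpha^t)\ge(1-t)F(w,\alpha^0)+tF(w,\alpha^1)+c_0\,t(1-t)\qquad(0\le t\le1).\tag{10}$$

*Proof of Theorem 2, second case.* Put $M^0=M(\alpha^0)$. For (i), let $K$ be the segment from $\alpha^0$ to $\alpha^1$. By (6), $M$ is nondecreasing in $\alpha$, so $\overline v(K)=M^0$. If $\underline v(K)=M^0$, then Lemma 4, applied to a maximizing sequence, gives a maximizer $w$ of $F(\cdot,\alpha^0)$ with $F(w,\alpha^1)\ge M^0$. This contradicts Lemma 7.

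For (ii), choose $w^0$ to maximize $F(\cdot,\alpha^1)$ over the compact set of maximizers of $F(\cdot,\alpha^0)$. Let $c_0$ be its constant in (10), and put $\delta=2c_0\rho/27$. There is an integer $L\ge2$ such that
$$\sup_w\big[(L-1)F(w,\alpha^0)+F(w,\alpha^1)\big]\le\Lambda+\delta,\qquad \Lambda:=(L-1)M^0+F(w^0,\alpha^1).\tag{11}$$
To see this, suppose that $w^L$ violates the bound for every $L$. Then $F(w^L,\alpha^1)>F(w^0,\alpha^1)+\delta$. Since $F(\cdot,\alpha^1)$ is bounded above, we also have $F(w^L,\alpha^0)\to M^0$. A cluster point, which exists by Lemma 4, contradicts the choice of $w^0$.

Given a formula, let $P\subset[0,1]^n$ be its linear relaxation. Thus literals have values $t_j$ or $1-t_j$, and the values in each clause sum to at least one. The set $P$ contains $\frac12\mathbf 1$.

Use $J=nL$ pairs, indexed by $(j,l)\in[n]\times\mathbb Z_L$. For $t\in P$ and $h\in\mathbb Z_L$, define
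$$y^{t,h}_{jl}=\begin{cases}t_j,&l=h,\\1-t_j,&l=h+1,\\0,&\text{otherwise.}\end{cases}$$
Let $\mathcal Y$ be the convex hull of these points, and let $K=\{(\alpha^{y_{jl}})_{j,l}:y\in\mathcal Y\}$. As the convex hull of $L$ affine images of $P$, this is a rational polytope of polynomial description length.

*Satisfiable formulas.* Take a binary $t\in P$. As $h$ ranges over $\mathbb Z_L$, each pair receives $\alpha^1$ once and $\alpha^0$ the other $L-1$ times. For any prices, averaging over $h$ and using (11) gives $\underline v(K)\le(\Lambda+\delta)/L$.

*Far formulas.* Round any $t\in P$ to a nearest binary vector. Each violated clause has a literal with value in $[1/3,1/2]$. Since each variable occurs five times, at least $\rho n/3$ variables satisfy $t_j(1-t_j)\ge2/9$. Hence
$$\sum_{j,l}y_{jl}(1-y_{jl})\ge4\rho n/27$$
at every point $y^{t,h}$, and by concavity on all of $\mathcal Y$. Also, $\sum_ly_{jl}=1$ on $\mathcal Y$ for every $j$. Using $w^0$ in every pair and summing (10) gives $\underline v(K)\ge(\Lambda+2\delta)/L$. This is the required gap. ∎

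## 5. Conclusion

Robust GEV pricing keeps its saddle point under arbitrary convex coupling of the parameters, and under unequal PSP up to an explicit threshold. For nested logit and network GEV models, the same threshold separates polynomial-time computation of the robust value, for bounded data, from hardness of approximation. The thresholds are exact for these classes, although a particular model or uncertainty set may tolerate more heterogeneity. The best approximation ratio above the thresholds remains open.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

For $p\in(0,1]$, let $\mathcal B_p$ be the cone of functions $h(t)=\int(\xi\cdot t)^p\,\pi(d\xi)$, with $\pi$ a finite measure on the simplex. The mass of $\pi$ is $h(\mathbf 1)$, so weak compactness shows that $\mathcal B_p$ is closed under pointwise limits. We claim that
$$h\in\mathcal B_p,\quad 0<q\le p\quad\Longrightarrow\quad h^{q/p}\in\mathcal B_q.$$
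By closedness, it suffices to treat finite sums $h=\sum_l(\xi^l\cdot t)^p$ with $\xi^l\ge0$, and we may assume $q<p$. Let $S_l$ be independent positive variables with $\mathbb Ee^{-\lambda S_l}=e^{-\lambda^p}$. Then $\mathbb ES_1^q<\infty$, and $\sum_lS_l\,\xi^l\cdot t$ has the law of $h(t)^{1/p}S_1$. Therefore
$$h(t)^{q/p}=\mathbb E\Big[\Big(\sum_lS_l\,\xi^l\cdot t\Big)^q\Big]\Big/\,\mathbb ES_1^q.$$
Normalizing the random vector $\sum_lS_l\xi^l$ to the simplex proves the claim.

Put $t_i=Y_i^{1/\gamma}$, set $\gamma_i=\gamma$ at the leaves, and let $h_v=G_v^{1/\gamma_v}$. Then $h_v=\sum_{v'}\sigma_{vv'}h_{v'}^{\gamma_{v'}/\gamma_v}$. Induction from the leaves gives $h_v\in\mathcal B_{\gamma/\gamma_v}$. One more use of the claim gives $G\in\mathcal B_\gamma$, which is (3). Each $g_i$ is positive because product $i$ is reachable from the root.

For $G\in\mathcal C_\gamma$, define
$$f_\xi=\Big(\sum_j\xi_je^{u_j/\gamma}\Big)^\gamma,\qquad q_i^\xi=\frac{\xi_ie^{u_i/\gamma}}{\sum_j\xi_je^{u_j/\gamma}}.$$
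The simplex is compact, so we may differentiate under the integral. We have $s_i=\int f_\xi q_i^\xi\,d\pi$ and $g_iY_i=\int f_\xi(q_i^\xi)^\gamma d\pi$. Now (4) follows from $q\le q^\gamma$ and Hölder's inequality.

In particular, $f(u)\ge m^{-1}\sum_ig_ie^{u_i}$. So $f(u)-\hat s\cdot u$ is coercive for each $\hat s>0$. It is also strictly convex, so $s(u)=\hat s$ has exactly one solution. The inverse map is smooth because $H\succ0$. ∎

### A.2. Proof of Lemmas 2 and 3 under (C)

Put $k=1/\gamma-1$, $\beta_-=\min\beta$ and $\beta_+=\max\beta$. Condition (C) gives
$$k(\beta_+-\beta_-)\le\beta_-.\tag{12}$$
Fix $u$, and let $E_\xi$ denote expectation over the product index under $q^\xi$. For a vector $z$, write $\bar z=E_\xi z$ and $\tilde z=z-\bar z$; both depend on $\xi$. Write $\langle\cdot\rangle=\int f_\xi E_\xi[\cdot]\,d\pi$. Products inside expectations are entrywise.

Let $w=H^{-1}(\beta\circ s)$ and define
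$$\tau=w+k\tilde w=\bar w+\tilde w/\gamma.$$
The derivative of $q_i^\xi$ in direction $d$ is $q_i^\xi\tilde d_i/\gamma$. Successive differentiation gives $s\cdot z=\langle z\rangle$, then $z\cdot Hd=\langle z(d+k\tilde d)\rangle$, and then
$$\begin{aligned}\frac{\nabla^3f_\xi[w,d,d]}{f_\xi}&=\bar w\bar d^{\,2}+\frac{\bar wE_\xi[\tilde d^2]+2\bar d\,E_\xi[\tilde w\tilde d]}{\gamma}+\frac{E_\xi[\tilde w\tilde d^2]}{\gamma^2}\\&=E_\xi\big[\tau(d^2+k\tilde d^2)\big].\end{aligned}\tag{13}$$
The equation $Hw=\beta\circ s$ now reads
$$\langle\tau z\rangle=\langle\beta z\rangle\qquad\text{for every vector }z\text{ not depending on }\xi.\tag{14}$$
Thus $\beta_i$ is a weighted average over $\xi$ of $\tau_i$. By (2), $\bar w\in[\beta_-,\beta_+]$. So, by (12), $\tau_i$ varies by at most $\beta_-$ as $\xi$ varies. It follows that $|\tau_i-\beta_i|\le\beta_-$, and hence
$$0\le\tau_i\le\beta_i+\beta_-.\tag{15}$$
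The upper bound will give Lemma 2, and the lower bound will give Lemma 3.

*Lemma 2.* Move $s$ along a line with velocity $\dot s\ne0$, and put $d=\dot u=H^{-1}\dot s$. Differentiating again gives $H\ddot u=-\nabla^3f[\cdot,d,d]$. By (13) and (14),
$$Q:=-\ddot\Pi=2(\beta\circ d)\cdot Hd-\nabla^3f[w,d,d]=\langle\beta d^2\rangle+k\langle2\beta d\tilde d-\tau\tilde d^2\rangle.$$
Put $\varphi=\beta-\beta_-\mathbf 1$, so that $0\le k\varphi\le\beta_-$ and $\tau\le\varphi+2\beta_-$. We use the identities
$$\langle d\tilde d\rangle=\langle\tilde d^2\rangle=\langle d^2\rangle-\langle\bar d^{\,2}\rangle,\qquad 2d\tilde d-\tilde d^2=d^2-\bar d^{\,2}.$$
They give
$$\begin{aligned}Q&\ge\langle\beta d^2\rangle+k\langle\varphi(d^2-\bar d^{\,2})\rangle\\&=\beta_-\langle\tilde d^2\rangle+(1+k)\langle\varphi d^2\rangle+\langle(\beta_--k\varphi)\bar d^{\,2}\rangle.\end{aligned}$$
Since $\tilde d^2+\bar d^{\,2}\ge d^2/2$,
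$$Q\ge\Big\langle\Big((1+k)\varphi+\tfrac12(\beta_--k\varphi)\Big)d^2\Big\rangle\ge\tfrac12\langle\beta d^2\rangle>0.$$

*Lemma 3.* Let $d$ be arbitrary and put $Z=E_\xi e^{d/\gamma}$. We have $w=\gamma\tau+(1-\gamma)\bar w$ and $E_\xi\tau=\bar w$. Hence
$$\begin{aligned}w\cdot\nabla f_\xi(u+d)&=f_\xi(u)Z^{\gamma-1}E_\xi\big[we^{d/\gamma}\big]\\&=f_\xi(u)Z^{\gamma-1}E_\xi\big[\tau\big(\gamma e^{d/\gamma}+(1-\gamma)Z\big)\big]\\&\ge f_\xi(u)E_\xi[\tau e^d].\end{aligned}$$
The last step uses $\tau\ge0$ and the weighted AM–GM inequality. Integrating and applying (14) gives
$$w\cdot s(u+d)\ge\nu\cdot e^d\ge\nu\cdot(\mathbf 1+d).\qquad∎$$

### A.3. Proof of Lemmas 2 and 3 under (T)

Write $i\in v$ if leaf $i$ equals $v$ or lies below it, and put $s_v=\sum_{i\in v}s_i$. The chain rule gives $s_{\rm root}=G$ and $s_{v'}/s_v=\sigma_{vv'}(G_{v'}/G_v)^{1/\gamma_v}$ for a child $v'$ of $v$. Summing logarithms along the path to $i$ yields
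$$u_i(s)=\text{const}_i+\gamma\log s_i+\sum_{v\ni i}\delta_v\log s_v.\tag{16}$$
Here $\delta_{\rm root}=1-\gamma_{\rm root}$ and $\delta_v=\gamma_{\text{parent}(v)}-\gamma_v$ otherwise, with $\gamma_i=\gamma$ at the leaves. Thus $\delta_v\ge0$ and $\sum_{v\ni i}\delta_v=1-\gamma$.

*Lemma 3.* By (16), each $u_i(s)$ is concave. With $s'=s(u+d)$, this gives
$$d\le H^{-1}(s'-s)=H^{-1}s'-\mathbf 1.$$
Taking the inner product with $\nu>0$ proves (8). This step needs no bound on the PSP ratio.

*Lemma 2.* Up to a linear function, $-\Pi$ equals $\sum_v\delta_vh_v/(1-\gamma)$, where
$$h_v(s)=\sum_{i\in v}\beta_is_i\big(\gamma\log s_i+(1-\gamma)\log s_v\big).$$
Move $s$ along a line. Let $E$ be expectation under the weights $s_i/s_v$, $i\in v$. Put $y_i=\dot s_i/s_i$ and $z=\gamma y+(1-\gamma)Ey$, so that $Ez=Ey$. Then
$$\begin{aligned}\ddot h_v/s_v&=\gamma E[\beta y^2]+(1-\gamma)\big(2E[\beta y]\,Ey-E\beta\,(Ey)^2\big)\\&=\gamma^{-1}\big(E[\beta z^2]-(1-\gamma)E\beta\,(Ez)^2\big)\\&\ge\gamma^{-1}E[\beta z^2]\,\big(1-(1-\gamma)E\beta\,Eb\big),\end{aligned}\tag{17}$$
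by Cauchy–Schwarz.

Let $b_-$ and $b_+$ be the extreme PSP in the partition. From $b_i+b_-b_+/b_i\le b_-+b_+$ we obtain the Kantorovich bound
$$Eb\,E\beta\le\frac{Eb\,(b_-+b_+-Eb)}{b_-b_+}\le\frac{(b_-+b_+)^2}{4b_-b_+}\le\frac1{1-\gamma}.\tag{18}$$
The last inequality is equivalent to $b_+/b_-\le\kappa_T(\gamma)$. So every $h_v$ is convex, and $\Pi$ is concave.

For strictness, suppose $\Pi$ is affine on a segment, and choose $i$ with $\dot s_i\ne0$. Choose $v\ni i$ with $\delta_v>0$. Then $\ddot h_v=0$ and $z\not\equiv0$ at every point of the segment. So equality holds throughout (17) and (18).

Equality in (17) makes $z$ a nonzero multiple of $b$ on $v$. Equality in (18) makes $b$ nonconstant on $v$, and keeps $Eb$ equal to $(b_-+b_+)/2$ along the segment. But the derivative of $Eb$ along the segment is $\operatorname{Cov}(b,y)=\gamma^{-1}\operatorname{Cov}(b,z)\ne0$, a contradiction. ∎

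### A.4. Proof of Proposition 2

We use a standard consequence of the ellipsoid method (Grötschel et al. 1988, Section 4.3). Suppose a convex function on a rational polytope has Lipschitz constant at most $2^p$ and can be evaluated to $\ell$ bits in polynomial time. Then it can be minimized within $2^{-\ell}$ in time polynomial in the input length, $p$ and $\ell$.

Call a quantity *moderate* if it is at most $\exp(\operatorname{poly}(U))$. We have $G\in\mathcal C_{1/U}$, and the network recursion shows that $g_i$ and $1/g_i$ are moderate. By (4),
$$M_r(\theta)\le\sum_i\beta_ig_ie^{a_i-b_i(c_i+r)-1},$$
so it suffices to consider $0\le r\le\operatorname{poly}(U)$. For such $r$, Lemma 1 bounds the optimal $\|u\|_\infty$ by a polynomial in $U$.

By (4) and $f=\mathbf 1\cdot s$, a polynomial bound on either $\|u\|_\infty$ or $\|\log s\|_\infty$ gives one on the other. On such regions $H$ and $H^{-1}$ are moderate, because the formula for $H$ in A.2 gives $\operatorname{diag}(s)\preceq H\preceq U\operatorname{diag}(s)$. We can therefore apply the ellipsoid method at three levels.

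1. Compute $u(s)$ by minimizing $f(u)-s\cdot u$ on a box. Strong convexity converts accuracy in value to accuracy in $u$.
2. Compute $M_r(\theta)$ by maximizing $\Pi$ on a box $[2^{-p},2^p]^m$ with $p=\operatorname{poly}(U)$. Lemma 2 applies, since a network partition satisfying (H) also satisfies (C).
3. Compute $\Gamma(r)$ by minimizing $M_r$ on $\mathcal A$.

Each objective has a moderate Lipschitz constant; for the third, this follows from (9). Finally, $|r-r^*|\le|\Gamma(r)-r|$ because $\Gamma$ is nonincreasing. Bisection with approximate values of $\Gamma$ therefore finds $V=r^*$ to the required accuracy. ∎

### A.5. Proof of Lemma 6

Write $\nu=\beta\circ s=t(1-y,y)$ with $t>0$ and $0<y<1$. Here $u_i=\gamma\log s_i+(1-\gamma)\log(s_1+s_2)$. For $\alpha=(0,\lambda+\gamma\log\kappa)$, formula (6) becomes
$$\Pi=t\big(\psi(y)+\lambda y-\log t\big),$$
where
$$\psi(y)=-\gamma\big[y\log y+(1-y)\log(1-y)\big]-(1-\gamma)\log\big(1+(\kappa-1)y\big).$$
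For fixed $y$, the unique optimal $t$ and the optimal value both equal $e^{\psi(y)+\lambda y-1}$. It remains to maximize $\psi(y)+\lambda y$.

The sign of $\psi''$ is that of the quadratic
$$(1-\gamma)(\kappa-1)^2y(1-y)-\gamma\big(1+(\kappa-1)y\big)^2.$$
This is negative at $0$ and $1$. At $y=1/(\kappa+1)$ it equals $\kappa\big[(\frac{\kappa-1}{\kappa+1})^2-\gamma\big]$, which is positive because $\kappa>\kappa_T(\gamma)$. So $\psi$ is strictly concave, strictly convex and strictly concave on three consecutive intervals.

Since $\psi$ is not concave, some supporting line of its concave envelope on $[0,1]$ touches its graph at least twice. Let $-\lambda$ be the slope of that line. The maximizers of $\psi(y)+\lambda y$ are interior, because $\psi'(0+)=+\infty$ and $\psi'(1-)=-\infty$. There is at most one in each closed concave interval and none in the open convex interval. Hence there are exactly two. They have different values of $y$, so their vectors $\nu$ are linearly independent. By Lemma 1, these vectors are the required gradients. ∎

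### A.6. Proof of Lemma 7

Here $\beta=(1,\kappa)$. Put $p=(Y_1/Y_2)^{1/\gamma}$ and $\chi_w(p)=(w_1p+w_2)(1+p)^{\gamma-1}$. Then $F=\eta w_1Y_1+Y_2\chi_w(p)$, and
$$\frac{\partial^2F}{\partial\alpha_1^2}=Y_1\Big[\eta w_1+\gamma^{-2}p^{1-\gamma}\big(\chi_w'(p)+p\chi_w''(p)\big)\Big].\tag{19}$$
We have $\chi_w'(0)=w_1-(1-\gamma)w_2$. Since $\kappa>\kappa_C(\gamma)$, this is negative on a compact neighborhood $\mathcal W$ of $\beta$.

The derivative of $p^{1-\gamma}(\chi_w'+p\chi_w'')$ is $p^{-\gamma}[(1-\gamma)\chi_w'(0)+O(p)]$, uniformly on $\mathcal W$. So there is $p_0>0$ such that both $\chi_w$ and the bracket in (19) are strictly decreasing on $(0,p_0]$, for all $w\in\mathcal W$ and all $\eta$.

*Choice of $\alpha^1$ and $\eta$.* Choose a rational $\alpha^1=(-T_1,1)$ such that $p\le p_0$ for every $w\in\mathcal W$. At $w=\beta$, we have $Y_2=1$ and $\chi_\beta(p)<\chi_\beta(0)=\kappa$. We can therefore fix a rational $\eta>0$ with $F(\beta,\alpha^1)<\kappa$.

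*Choice of $\alpha^0$.* Let $\alpha^0=(-T,1)$, and let $w$ be any maximizer of $F(\cdot,\alpha^0)$. Lemma 1 and (1) give
$$w\in[1,\kappa]^2,\qquad |w_i-\beta_i|\le\kappa|H_{12}|/s_i.$$
As $T\to\infty$, we have $|H_{12}|=(1/\gamma-1)Y_2\,p(1+p)^{\gamma-2}=O(e^{-T/\gamma})$. Meanwhile $s_1\ge\eta e^{-T-\kappa}$, and $s_2$ stays bounded away from zero. Hence all maximizers tend uniformly to $\beta$.

Fix a rational $T>T_1$ so large that every maximizer lies in $\mathcal W$ and satisfies $F(w,\alpha^1)<\kappa$. Since $g_2=1$, Lemma 4 gives $M(\alpha^0)>\kappa$. This proves the first claim.

*The chord inequality.* Fix a maximizer $w$, and let
$$R(t)=F(w,\alpha^t)-(1-t)F(w,\alpha^0)-tF(w,\alpha^1).$$
Then $R(0)=R(1)=0$. Also $R'(0)>0$, because $\partial F/\partial\alpha_1=\nu_1>0$ at $\alpha^0$ and the chord has negative slope.

Along the segment, $p$ increases and stays at most $p_0$. By (19), there is $t_*\in[0,1]$ such that $R'$ is strictly increasing on $[0,t_*]$ and strictly decreasing on $[t_*,1]$. Since $R'(0)>0$ and $\int_0^1R'=0$, the derivative changes sign exactly once and $R'(1)<0$. Thus $R>0$ on $(0,1)$, and $R(t)/(t(1-t))$ extends to a positive continuous function on $[0,1]$. Its minimum is a constant $c_0$ satisfying (10). ∎
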